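# The anisotropic Langevin sampler in high dimension: a sharp $d^{5/12}$ lower bound and its consequence for stochastic EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anisotropic Metropolis Adjusted Langevin Algorithm (AMALA) of Allassonnière and Kuhn adds to the proposal covariance a rank one term built from the truncated gradient. We determine how fast it can be in dimension $d$ under its best tuning. We consider targets with a bounded Hessian, a Poincaré inequality and an anisotropic Fisher information, all with constants independent of $d$. For a fixed truncation threshold, every tuning has a warm-start mixing time at least of order $d^{5/12}$. This order is attained on smooth strongly log-concave product targets, and it requires an acceptance rate $O(d^{-1/12})$. When the threshold varies with $d$, the best exponent moves from $1/3$ to $1/2$, and we identify it along the whole range. On well-conditioned anisotropic Gaussian targets, the best spectral gap over all three parameters is of order $d^{-1/2}$, up to a factor $\sqrt{\log d}$. We deduce a lower bound on the simulation noise in the stochastic EM algorithm.

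## 1 Introduction

AMALA was introduced in [1] as the simulation step of a stochastic EM algorithm (SAEM) with high dimensional hidden variables. Its proposal has mean $x+\delta D(x)$ and covariance $\delta(\varepsilon\,\mathrm{Id}+D(x)D(x)^T)$, where $D$ is the gradient of the log-density truncated at norm $b$. The theoretical statements of [1] are geometric ergodicity, convergence of the estimates and a Central Limit Theorem. They do not quantify the effect of the dimension. The advantage over the usual Langevin sampler (MALA) is supported there by experiments.

Much more is known about MALA. At stationarity its time scale is $d^{1/3}$ on smooth product targets, with optimal acceptance rate $0.574$ [13, 14]. Over well-conditioned log-concave targets, its worst warm-start mixing time is $d^{1/2}$ up to logarithms [5, 15]. Its relaxation time is at least of order $\sqrt{d/\log d}$ on suitable Gaussian targets [8]. Randomizing the step size guarantees a relaxation time $O(\sqrt{d\log d})$ on the whole well-conditioned class [12]. These analyses all use the Langevin relation between drift and variance. In AMALA this relation is not imposed, and the length of the gradient step is random.

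Covariances stretched along the gradient also appear in [10] and in the Hop sampler of Ludkin and Sherlock [9], which is the closest work to ours. For this driftless sampler on i.i.d. targets, they compute the limiting acceptance rate when the step along the gradient is $o(1)$ and the transverse variance is $o(d^{-1/2})$. They observe numerically that acceptance degrades beyond this range. We know of no earlier bound in the dimension that covers all tunings of AMALA.

We prove such a bound for each well-conditioned anisotropic target, without assuming convexity or independence. We then show that it is attained on smooth strongly log-concave products. For fixed $b$, the exponent is $5/12$, for the following reason. Write $h=\delta\varepsilon$. Anisotropy of the target forces $h\lesssim d^{-1/3}$. The step along the gradient is accepted only if its length lies within $O(1)$ of a value of order $h\sqrt d\approx d^{1/6}$. Because the same $\delta$ multiplies the drift and the rank one term, a mean length $d^{1/6}$ comes with a standard deviation $d^{1/12}$. Only one proposal in $d^{1/12}$ succeeds, and $1/3+1/12=5/12$.

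Section 2 describes the sampler. Section 3 states the results, and Section 4 applies them to the estimation algorithm. Section 5 concludes. All proofs are in Section 6 and are independent of the theorems of [1].

## 2 Description of the sampler and of the efficiency criteria

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ and let $g=\nabla U$. For $b\in(0,\infty]$, put $\chi(x)=\min\{1,b/|g(x)|\}$, so that $D=-\chi g$. Let $\delta,\varepsilon>0$ and $h=\delta\varepsilon$. The AMALA candidate from $x$ can be written
$$Y=x-t\,g(x)+\sqrt h\,\xi,\qquad t=\chi(x)(\delta+\sqrt\delta\,\eta),\tag{1}$$
with independent $\xi\sim\mathcal N(0,\mathrm{Id})$ and $\eta\sim\mathcal N(0,1)$. We denote by $k_x$ the density of $t$ and by $q(x,\cdot)$ that of $Y$. The candidate is accepted with the Metropolis–Hastings probability, which defines a $\pi$-reversible kernel $\Pi$.

Let $(X_k)$ be the stationary chain and $\bar\alpha$ its mean acceptance rate. We use three criteria.

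- The mean square jump distance, also used in [1], is $J=\mathbb E|X_1-X_0|^2$.
- The warm-start mixing time $t_{\rm mix}$ is the least $k$ such that $\|\nu\Pi^k-\pi\|_{TV}\le1/4$ for every probability $\nu\le2\pi$.
- The spectral gap is $\mathrm{Gap}=\inf_f\mathcal E(f)/\mathrm{Var}_\pi f$, where $\mathcal E(f)=\frac12\mathbb E(f(X_1)-f(X_0))^2$.

## 3 Theoretical Properties

### 3.1 A lower bound for all tunings

Let $\mathcal F=\pi(gg^T)$ be the Fisher information matrix and let $\bar\lambda=\operatorname{tr}\mathcal F/d$. Fix $m,L,a>0$. We make the following assumptions.

- **(H1)** $U$ is $C^2$, $\|\nabla^2U\|\le L$, and $\mathrm{Var}_\pi f\le m^{-1}\pi(|\nabla f|^2)$ for all smooth $f$.
- **(H2)** $\|\mathcal F-\bar\lambda\,\mathrm{Id}\|_F^2\ge ad$.

Assumption (H2) says that the eigenvalues of $\mathcal F$ have empirical variance at least $a$. An example is a Gaussian law whose covariance eigenvalues are evenly spread over $[1,10]$, a high dimensional version of the test case in [1].

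Throughout, $c,C,d_0,h_0$ denote positive constants depending only on $m,L,a$, and $C_p$ may also depend on $p$. Define
$$T=T(d,b)=\begin{cases}d^{1/3}&\text{if } b\le d^{-1/6},\\ b^{1/2}d^{5/12}&\text{if } d^{-1/6}\le b\le d^{1/6},\\ d^{1/2}&\text{if } b\ge d^{1/6}.\end{cases}$$

**Theorem 1.** *Assume (H1)–(H2). For all $\delta,\varepsilon>0$ and $b\in(0,\infty]$,*
$$32L\,t_{\rm mix}\ \ge\ \frac dJ\ \ge\ c\,\max\Big\{T(d,b),\ \sqrt d\,\min(1,b\bar\alpha)\Big\}.$$
*The first inequality needs only (H1).*

### 3.2 Sharpness of the lower bound

- **(H3)** In some orthonormal basis, $U(x)=\sum_iU_i(x_i)$, where $U_i$ is $C^4$, $m\le U_i''\le L$ and $|U_i'''|,|U_i''''|\le L$.

This assumption implies (H1) and covers all well-conditioned Gaussian laws. Put $G_0=\sqrt{\operatorname{tr}\mathcal F}$ and consider the tuning
$$h=d^{-1/3},\quad\mu=\frac{hG_0}2,\quad\delta=\begin{cases}\mu/b&\text{if } b\le\mu,\\ \mu^2/\min(b,G_0)^2&\text{if } b>\mu,\end{cases}\quad\varepsilon=\frac h\delta.\tag{2}$$

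**Theorem 2.** *Assume (H3), $d\ge d_0$ and $d^{-1/6}\le b\le\infty$. With the tuning (2), for every probability $\nu\le M\pi$, every $k\ge0$ and every $p\ge1$,*
$$\|\nu\Pi^k-\pi\|_{TV}\le M\big(e^{-ck/T}+C_pd^{-p}\big).$$

Combining the two theorems gives the optimal order, with no logarithmic loss.

**Corollary 1.** *Assume (H2)–(H3), $d\ge d_0$ and $b\ge d^{-1/6}$. Then $\inf_{\delta,\varepsilon}t_{\rm mix}\asymp T$ and $\sup_{\delta,\varepsilon}J\asymp d/T$.*

**Remark 1.** Fix $b<\infty$ and let $d\to\infty$ under (H2)–(H3). The best mixing time has order $d^{5/12}$. By Theorem 1, every tuning that reaches it has $\bar\alpha=O(d^{-1/12})$. Every tuning whose acceptance rate stays bounded away from zero needs order $d^{1/2}$ iterations or more. Hence AMALA has no analogue of the $0.574$ rule on these targets.

**Remark 2.** In the experiments of [1], the threshold is large enough to be inactive. Under (H1) this means $b\gtrsim\sqrt d$, and the lower bound is then $d^{1/2}$.

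### 3.3 The best geometric rate

**Theorem 3.** *Let $\pi=\mathcal N(0,A^{-1})$ with $m\,\mathrm{Id}\preceq A\preceq L\,\mathrm{Id}$. Assume (H2), where now $\mathcal F=A$, and let $d\ge d_0$.*

*(i) For all $\delta,\varepsilon,b$, we have $\mathrm{Gap}\le C\sqrt{\log d/d}$. If $h\le h_0$, we also have $\mathrm{Gap}\le Ce^{-ch^2d}$.*

*(ii) For $b=\infty$, $\delta=1/d$ and $\varepsilon=\sqrt d$, we have $\mathrm{Gap}\ge c/\sqrt d$.*

**Remark 3.** Any rate $\rho$ of $V$-uniform ergodicity, as considered in [1], satisfies $1-\rho\le\mathrm{Gap}$. Indeed, $\langle f,\Pi^{2k}f\rangle=O(\rho^{2k})$ for bounded centered $f$ supported in a sublevel set of $V$, and these functions are dense among centered functions. Part (i) also shows that the remainder term in Theorem 2 cannot be dropped: on these targets, the tuning (2) has a gap at most $Ce^{-cd^{1/3}}$.

## 4 Application to the stochastic EM algorithm

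The sampler enters the Central Limit Theorem of [1] only through the source term of a Lyapunov equation. This term is the asymptotic covariance of the sufficient statistics along the chain. In the deformable template model, each hidden deformation $x$ contributes $xx^T$ to the statistic used to estimate the deformation covariance. Let $\sigma^2(f)=\lim_n n^{-1}\mathrm{Var}\sum_{k<n}f(X_k)\in[0,\infty]$.

**Corollary 2.** *Assume (H1)–(H2). For all $\delta,\varepsilon,b$,*
$$\sum_{i,j}\sigma^2(x_ix_j)\ \ge\ \big(c\,T(d,b)-1\big)\sum_{i,j}\mathrm{Var}_\pi(x_ix_j).$$

The sum on the right is the noise of exact simulation. For fixed $b$, AMALA therefore inflates the total noise of this statistic by a factor at least of order $d^{5/12}$. For a given imaging posterior, $m,L,a$ depend on the data and on the kernels, and we do not claim that they stay fixed as control points are added.

## 5 Conclusion

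On well-conditioned anisotropic targets, no tuning of AMALA improves on the warm-start exponent $1/3$ of MALA. Reaching it requires a threshold $b=O(d^{-1/6})$. On smooth strongly log-concave products of this kind, a fixed threshold gives exactly $5/12$ and an inactive one exactly $1/2$. Our lower bounds use (H2), which excludes targets with i.i.d. coordinates, although Theorem 2 covers smooth strongly log-concave ones. The results concern large $d$ and do not contradict the finite runs reported in [1].

## 6 Appendix

Under (H1), $\pi$ has exponential tails and $g$ grows at most linearly. For $X\sim\pi$, integration by parts gives $\mathbb Eg(X)=0$, $\mathbb E[Xg(X)^T]=\mathrm{Id}$ and $\mathcal F=\mathbb E\nabla^2U(X)$. With the Cauchy–Schwarz inequality, this yields
$$m\,\mathrm{Id}\preceq\mathcal F\preceq L\,\mathrm{Id},\qquad L^{-1}\mathrm{Id}\preceq\mathrm{Cov}(X)\preceq m^{-1}\mathrm{Id}.$$
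The law of $(X,\xi)$ satisfies a Poincaré inequality by tensorization. It therefore satisfies the $L^p$ version (see [11]): for locally Lipschitz $F$ and $p\ge2$,
$$\|F-\mathbb EF\|_p\le C_p\big\||\nabla F|\big\|_p.\tag{3}$$

### 6.1 Proof of Theorem 1

Translate so that $\mathbb EX=0$. Since $J\le4d/m$, we may assume that $d$ is large when bounding $J$. Let $Y$ be the candidate (1) from $X\sim\pi$ and let $\mathcal A$ be the acceptance event. By reversibility, the measure $\mathbb P((X,Y)\in\cdot\,,\mathcal A)$ is invariant under exchange of $X$ and $Y$.

#### 6.1.1 Accepted gradient steps lie in a narrow window

Let $B=\mathcal F-\bar\lambda\,\mathrm{Id}$. Then $\operatorname{tr}B=0$ and $\operatorname{tr}(B\mathcal F)=\|B\|_F^2\ge ad$. Consider the finitely many variables $F=v^TQv'$, where $Q\in\{\mathrm{Id},B\}$ and $v,v'\in\{X,g(X),\xi\}$. Put
$$Z=1+d^{-1/2}\sum_F|F-\mathbb EF|,\qquad\zeta(x)=1+d^{-1/2}\sum_Q|x^TQx-\mathbb EX^TQX|,$$
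and $W=Z+\zeta(Y)$. Note that $\zeta(X)\le Z$ and that $Z$ does not depend on $\eta$.

By (3), the variables $|X|$, $|g(X)|$ and $|\xi|$ have $L^p$ norms at most $C_p\sqrt d$. Their sum bounds $|\nabla F|$ up to a constant, so (3) also gives $\mathbb EZ^p\le C_p$. By symmetry, $\mathbb E[W^p;\mathcal A]\le C_p$.

Let $\mathcal A'=\mathcal A\cap\{W\le d^{1/10}\}$. Then $\mathbb P(\mathcal A\setminus\mathcal A')\le Cd^{-2}$. Since $\mathbb E[|Y-X|^4;\mathcal A]\le Cd^2$, the event $\mathcal A\setminus\mathcal A'$ contributes at most $C$ to $J$.

Expand the quadratic forms using (1) and replace each $F$ by its mean. With $w=|t|+\sqrt h$, we get
$$|Y|^2-|X|^2=d(h-2t+\bar\lambda t^2)+R,\tag{4}$$
$$Y^TBY-X^TBX=t^2\|B\|_F^2+R',\tag{5}$$
where $|R|,|R'|\le Z\sqrt d\,(2w+w^2)$. Both left sides are at most $W\sqrt d$ in absolute value. Using (5) and then (4),
$$t^2+|h-2t|\le CW(1+w^2)/\sqrt d.$$
On $\mathcal A'$, it follows that $w^2\le2t^2+4|t|+2|h-2t|\le Cd^{-1/5}(1+w^2)$. Hence, for large $d$,
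$$w^2\le Cd^{-1/5}\le1\quad\text{and}\quad|t-h/2|\le CW/\sqrt d\qquad\text{on }\mathcal A'.\tag{6}$$
On this event we also have $|g(X)|^2+|\xi|^2\le Cd$, so $|Y-X|^2\le Cd(t^2+h)\le C(hd+W^2)$. We conclude that
$$J\le C(1+dh\bar\alpha),\qquad\text{and}\qquad J\le C\ \text{ if }h>Cd^{-1/5},\tag{7}$$
because $\mathcal A'$ is empty in the second case. We may now assume $h\le1$.

#### 6.1.2 Probability of the window

Let $\Phi(h)=\min\big\{h,\ d^{-1/2}\big(1+(h\sqrt d/b)^{1/2}\big)\big\}$.

**Lemma 1.** *On $\{Z\le d^{1/10}\}$, for every $r\ge1$,*
$$h\,\mathbb P\big(|t-h/2|\le r/\sqrt d\ \big|\ X,\xi\big)\le Cr\,\Phi(h).$$

*Proof.* The left side is at most $h$. This settles the first term of the minimum, and also the second one if $h\le4r/\sqrt d$.

Otherwise the window is contained in $[h/4,h]$. For $t$ in the window, put $y=t/(\chi\sqrt\delta)=\sqrt\delta+\eta>0$. Then $y^2=t/\chi+y\eta$, so $y\le\sqrt{h/\chi}+|\eta|$. If $\phi$ is the standard normal density,
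$$h\,k_X(t)\le4t\,k_X(t)=4y\,\phi(\eta)\le4\big(1+\sqrt{h/\chi}\big).$$
Use $1/\chi\le1+C\sqrt d/b$ and $h\le1$, and integrate over the window. ∎

#### 6.1.3 Use of reversibility

Put $H=\max\{1,hd^{1/3}\}$. For $j\ge0$, define
$$\mathcal A_j=\mathcal A\cap\{2^j\le\max(\zeta(X),\zeta(Y))<2^{j+1}\},$$
$$O_j=\begin{cases}\{\zeta(Y)\le\zeta(X)\}&\text{if }2^j\ge H,\\ \{Y^TBY\le X^TBX\}&\text{if }2^j<H.\end{cases}$$
The events $\mathcal A_j$ partition $\mathcal A$, and symmetry gives $\mathbb P(\mathcal A_j)\le2\mathbb P(\mathcal A_j\cap O_j)$. We claim that
$$Z\ge c\max\{2^j,H\}\qquad\text{on }\mathcal A_j\cap O_j\cap\mathcal A'.\tag{8}$$

If $2^j\ge H$, this follows from $Z\ge\zeta(X)\ge2^j$. If $2^j<H$, then $h>d^{-1/3}$, and (6) gives $|t-h/2|\le Cd^{-2/5}\le h/4$. In particular $w\le2\sqrt h$. The left side of (5) is nonpositive on $O_j$, so
$$adh^2/16\le|R'|\le CZ\sqrt{dh}.$$
Thus $Z\ge c\sqrt{h^3d}=cH^{3/2}$, which proves (8).

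On the event in (8), we have $W\le Z+2^{j+1}\le CZ$. By (6) and Lemma 1 with $r=CZ$,
$$h\,\mathbb P(\mathcal A_j\cap O_j\cap\mathcal A')\le C\Phi(h)\,\mathbb E\big[Z;\,Z\ge c\max\{2^j,H\}\big]\le\frac{C\Phi(h)\,\mathbb EZ^3}{2^jH}.$$
Summing over $j$ yields
$$h\bar\alpha\le C\Phi(h)/H+Cd^{-2}.\tag{9}$$
Now $\Phi(h)\le H\Phi(d^{-1/3})$, and
$$\Phi(d^{-1/3})=\min\{d^{-1/3},\ d^{-1/2}+b^{-1/2}d^{-5/12}\}\le2/T.$$
Together with (7), this gives $J\le Cd/T$.

Next put $y=h\bar\alpha\sqrt d$. By (9), $y\le C\big(1+\sqrt{y/(b\bar\alpha)}\big)$, so $y\le C(1+1/(b\bar\alpha))$. By (7) again, $J\le C\sqrt d/\min(1,b\bar\alpha)$. This proves the second inequality of the theorem.

#### 6.1.4 From the jump distance to the mixing time

Choose $i$ with $\mathcal E(x_i)\le J/(2d)$. Let $f$ be the function $4\sqrt L(x_i-s)$ clipped to $[-1,1]$, with $s$ chosen so that $\pi(f)=0$. Integration by parts gives
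$$4\sqrt L\,\pi(|f|<1)=\pi(\partial_if)=\pi(fg_i)\le\sqrt L.$$
Hence $\pi(f^2)\ge3/4$. Also $\mathcal E(f)\le8LJ/d$. Take $\nu=(1+f)\pi\le2\pi$. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
$$2\|\nu\Pi^k-\pi\|_{TV}\ge\langle f,\Pi^kf\rangle\ge\tfrac34-8kLJ/d.$$
Therefore $t_{\rm mix}\ge d/(32LJ)$. ∎

### 6.2 Proof of Theorem 2

#### 6.2.1 From overlap to convergence

We use the following standard consequence of the isoperimetric inequality of [4]. If $\nabla^2U\succeq m\,\mathrm{Id}$ and $E_1,E_2,E_3$ partition $\mathbb R^d$ with $\operatorname{dist}(E_1,E_2)\ge r$, then $\pi(E_3)\ge cr\min\{\pi(E_1),\pi(E_2)\}$.

The next lemma is a variant of the close coupling method (see [2]). Passing through the conductance would square the overlap $\omega$, which tends to zero here. A linear dependence on a domination constant is obtained by another route in [3].

**Lemma 2.** *Assume $\nabla^2U\succeq m\,\mathrm{Id}$. Let $r,\omega\in(0,1]$ and let $\mathcal T$ be a Borel set. Suppose that $\|\Pi(x,\cdot)-\Pi(\tilde x,\cdot)\|_{TV}\le1-\omega$ whenever $x,\tilde x\in\mathcal T$ and $|x-\tilde x|\le r$. Then, for bounded $f$,*
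$$\mathrm{Var}_\pi f\le\frac C{\omega r^2}\big(\mathrm{Var}_\pi f-\mathrm{Var}_\pi\Pi f\big)+\frac Cr\,\pi(\mathcal T^c)\|f\|_\infty^2.$$

*Proof.* Let $\psi(x)^2=\omega^{-1}\mathrm{Var}_{\Pi(x,\cdot)}f$, so that $\omega\pi(\psi^2)=\mathrm{Var}_\pi f-\mathrm{Var}_\pi\Pi f$. For $x,\tilde x$ as in the statement, the two transition laws have a common part of mass at least $\omega$. The average of $f$ over this part is within $\psi(x)$ of $\Pi f(x)$ and within $\psi(\tilde x)$ of $\Pi f(\tilde x)$. Let $F$ be $\Pi f$ minus one of its medians. We have shown that $|F(x)-F(\tilde x)|\le\psi(x)+\psi(\tilde x)$.

For each real $s$, the sets $\mathcal T\cap\{F-\psi>s\}$ and $\mathcal T\cap\{F+\psi<s\}$ are thus at distance at least $r$. The complement of their union is $\mathcal T^c\cup\{|F-s|\le\psi\}$. By isoperimetry,
$$\min\{\pi(F\ge s),\pi(F\le s)\}\le\frac Cr\big(\pi(|F-s|\le\psi)+\pi(\mathcal T^c)\big).$$
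Integrating against $2|s|\,ds$ over $|s|\le2\|f\|_\infty$ gives
$$\pi(F^2)\le\frac Cr\big(\pi(\psi|F|+\psi^2)+\pi(\mathcal T^c)\|f\|_\infty^2\big).$$
Apply Young's inequality to $\psi|F|$ and use $\mathrm{Var}_\pi f\le\omega\pi(\psi^2)+\pi(F^2)$. ∎

#### 6.2.2 A minorization of the kernel

We pair the forward step $t=h/2+u$ with the backward step $h/2-u$. Let $p_u(x,\cdot)$ be the density of $\mathcal N(x-(h/2+u)g(x),h\,\mathrm{Id})$, and put
$$\Lambda_u(x,y)=\log\frac{\pi(y)p_{-u}(y,x)}{\pi(x)p_u(x,y)},\qquad K_u(x,y)=\min\big\{k_x(\tfrac h2+u),\ k_y(\tfrac h2-u)e^{\Lambda_u(x,y)}\big\}.$$
We have $q(x,y)=\int k_x(h/2+u)p_u(x,y)\,du$, and likewise for $q(y,x)$ with $-u$ in place of $u$. The density of accepted moves therefore satisfies
$$\min\Big\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big\}\ge\int K_u(x,y)p_u(x,y)\,du.\tag{10}$$
With $v=y-x$, $g=g(x)$ and $g'=g(y)$, expanding the squares gives
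$$\begin{aligned}\Lambda_u={}&\Big[U(x)-U(y)+\tfrac12v\cdot(g+g')\Big]+u\Big[\frac{|g|^2+|g'|^2}2-\frac{v\cdot(g'-g)}h\Big]\\&-\Big(\frac h8+\frac{u^2}{2h}\Big)\big(|g'|^2-|g|^2\big).\end{aligned}\tag{11}$$

**Lemma 3.** *Let $I$ be an interval on which $|h/2+u|\le1/L$, and let $|x-\tilde x|\le\sqrt h/4$. Draw $u$ uniformly in $I$ and $Y\sim p_u(x,\cdot)$. Suppose that $K_u(x,Y)\ge\kappa$ with probability at least $7/8$, and that the same holds from $\tilde x$. Then $\|\Pi(x,\cdot)-\Pi(\tilde x,\cdot)\|_{TV}\le1-\kappa|I|/2$.*

*Proof.* The means of $p_u(x,\cdot)$ and $p_u(\tilde x,\cdot)$ differ by at most $\sqrt h/2$, so these laws are within $1/4$ in total variation. The two joint laws of $(u,Y)$ thus have a common part of mass at least $3/4$. Removing the two exceptional sets leaves mass at least $1/2$. Conclude with (10). ∎

#### 6.2.3 Expansion of the acceptance ratio

Assume (H3), $h=d^{-1/3}$ and $|u|\le d^{-1/2}=h^{3/2}$. Let $Y=x-(h/2+u)g(x)+\sqrt h\,\xi$. Then $\Lambda_u=\sum_i\ell_i$, where $\ell_i$ is the one-dimensional version of (11).

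Put $N_i=1+|U_i'(x_i)|+|\xi_i|$ and drop the index $i$ for a moment. We have $v=\sqrt h\,\xi+O(hN)$. Taylor's formula, with derivatives taken at $x$, gives
$$\begin{aligned}U(x)-U(y)+\tfrac v2\big(U'(x)+U'(y)\big)&=\tfrac1{12}h^{3/2}U'''\xi^3+O(h^2N^4),\\ U'(y)^2-U'(x)^2&=2\sqrt h\,U'U''\xi+O(hN^3),\\ v\big(U'(y)-U'(x)\big)/h&=U''\xi^2+O(\sqrt hN^3).\end{aligned}$$
Hence $\ell_i=u(U_i'^2-U_i'')+\Xi_i+R_i$, where
$$\Xi_i=uU_i''(1-\xi_i^2)+h^{3/2}\big(\tfrac1{12}U_i'''\xi_i^3-\tfrac14U_i'U_i''\xi_i\big),\qquad|R_i|\le Ch^2N_i^4.$$
With $S=|g|^2-\Delta U$, this reads
$$\Lambda_u=uS(x)+\sum_i\Xi_i+\sum_iR_i.\tag{12}$$

Now let $x$ have law $\pi$. By (3), $\mathbb EN_i^p\le C_p$. The first two terms of $\ell_i$ are centered, so $\mathbb ER_i=\mathbb E\ell_i$. Moreover $\mathbb E\ell_i^2\le Ch^3$.

Since $e^{\ell_i}$ is a ratio of probability densities on $\mathbb R^2$, we have $\mathbb Ee^{\ell_i}=1$. Exchanging $x_i$ and $y_i$ shows that $\mathbb E[\ell_i^2e^{\ell_i}]$ equals $\mathbb E\ell_i^2$ computed at $-u$. Therefore
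$$|\mathbb ER_i|=\mathbb E[e^{\ell_i}-1-\ell_i]\le\tfrac12\mathbb E[\ell_i^2(1+e^{\ell_i})]\le Ch^3=C/d.$$
The $R_i$ are independent, so Rosenthal's inequality gives
$$\Big\|\sum_i(R_i-\mathbb ER_i)\Big\|_p\le C_ph^2\sqrt d=C_pd^{-1/6}.$$
There is thus a constant $C'$ such that $\mathbb P(\sum_iR_i<-C')\le C_pd^{-p}$ for every $p$, uniformly in $u$.

Let $\mathcal T$ be the set of $x$ such that
$$\big||g(x)|-G_0\big|\le d^{1/3}\qquad\text{and}\qquad\mathbb P\Big(\sum_iR_i<-C'\ \Big|\ x\Big)\le\frac1{100},$$
where $u$ is now uniform on $[-d^{-1/2},d^{-1/2}]$. By (3) applied to the Lipschitz function $|g|$, and by Markov's inequality, $\pi(\mathcal T^c)\le C_pd^{-p}$ for every $p$.

#### 6.2.4 End of the proof

Let $\tau=\min\{\sqrt{\mu b},\mu\}$. Since $\mu\asymp d^{1/6}$ and $b\ge d^{-1/6}$, we have $\tau\ge c$ and $\tau/h\asymp T$. We claim that
$$k_y(h/2+u)\ge c\sqrt d/\tau\qquad\text{if }\big||g(y)|-G_0\big|\le Cd^{1/3}\text{ and }|u|\le d^{-1/2}.\tag{13}$$

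- If $b\le\mu$, the truncation is active at $y$. The Gaussian density $k_y$ has mean $\mu/|g(y)|=h/2+O(d^{-1/2})$ and standard deviation $\tau/|g(y)|\asymp\tau/\sqrt d\ge cd^{-1/2}$.
- If $b>\mu$, its standard deviation is $\frac{\min(b,|g(y)|)}{\min(b,G_0)}\cdot\frac\mu{|g(y)|}\asymp h\asymp\tau/\sqrt d$. Its mean is no larger, because $\delta\le1$, and $h/2+u\in[0,h]$.

In both cases, $h/2+u$ lies within a bounded number of standard deviations of the mean. This proves (13).

Let $x,\tilde x\in\mathcal T$ with $|x-\tilde x|\le\sqrt h/4$. Take $I=[0,d^{-1/2}]$ if $S(x)\ge0$, and the opposite interval otherwise. Since $|\nabla S|\le2L|g|+L\sqrt d$, we have $|S(x)-S(\tilde x)|\le C\sqrt d$. Thus $uS\ge-C$ at both points for all $u\in I$.

From either point, with $u$ uniform in $I$, the following bounds hold.

- $\sum_iR_i\ge-C'$ with probability at least $0.98$, by the definition of $\mathcal T$.
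- $\sum_i\Xi_i\ge-C$ with probability at least $0.99$, because this sum is centered with variance at most $Ch^3(d+|g|^2)\le C$.
- $\big||g(Y)|-G_0\big|\le Cd^{1/3}$ with probability at least $0.99$, because $\mathbb E|v|^2\le Chd=Cd^{2/3}$.

When all three hold, (12) and (13) give $K_u\ge c\sqrt d/\tau$. Lemma 3 then provides the overlap $\omega=c/\tau$. Lemma 2 with $r=\sqrt h/4$ yields, for every $p$,
$$\mathrm{Var}_\pi f\le CT\big(\mathrm{Var}_\pi f-\mathrm{Var}_\pi\Pi f\big)+C_pd^{-2p}\|f\|_\infty^2.$$
Apply this to $f_k=\Pi^k(d\nu/d\pi)$, which is the density of $\nu\Pi^k$ and is bounded by $M$. By induction, $\mathrm{Var}_\pi f_k\le M^2(e^{-k/(CT)}+C_pd^{-2p})$. The theorem follows because $\|\nu\Pi^k-\pi\|_{TV}^2\le\mathrm{Var}_\pi f_k$. ∎

### 6.3 Proof of Theorem 3

#### 6.3.1 Upper bound on the gap

Testing the gap on coordinates gives $\mathrm{Gap}\le LJ/(2d)$. By (7), $\mathrm{Gap}\le C(h+1/d)$ in all cases, and $\mathrm{Gap}\le C/d$ if $h>h_0$ and $d$ is large. It therefore suffices to prove the exponential bound, which gives $C/d$ as soon as $h\ge C\sqrt{\log d/d}$. That bound is trivial if $h^2d\le1$, so we assume $d^{-1/2}\le h\le h_0$.

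We exhibit a point from which gradient steps of every length are rejected. For $x,y\ne0$, let
$$s=\frac{(x-y)\cdot g(x)}{|g(x)|},\qquad\sigma_x^2=h+\delta|D(x)|^2,\qquad\gamma=\frac{s-\delta|D(x)|}{\sigma_x}.$$
Under the proposal, $\gamma$ is standard normal. If $\varphi_h$ is the density of $\mathcal N(0,h\,\mathrm{Id})$, then
$$q(x,y)=\varphi_h(y-x)\,\frac{\sqrt h}{\sigma_x}\,e^{s^2/(2h)-\gamma^2/2}.$$
Define $s'$ by exchanging $x$ and $y$, and put $\Gamma=|g(y)|^2/|g(x)|^2$. Since $\sigma_x/\sigma_y\le\max(1,\Gamma^{-1/2})$, the acceptance ratio is at most
$$\max(1,\Gamma^{-1/2})\,e^{\gamma^2/2+\Lambda^*},\qquad\Lambda^*=U(x)-U(y)+\frac{s'^2-s^2}{2h}.\tag{14}$$

Let $\lambda$ be the smallest eigenvalue of $A$. Choose for $x$ an associated eigenvector with $|Ax|^2=G_0^2=\operatorname{tr}A$. Write the candidate as $y=x-tAx+\sqrt h\,\xi_\perp$, where now $t=s/G_0$ and $\xi_\perp$ is standard Gaussian in $x^\perp$. Put
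$$\epsilon=\frac{\xi_\perp^TA\xi_\perp}{G_0^2}-1,\qquad\beta=\frac{\xi_\perp^T(A^2-\lambda A)\xi_\perp}{G_0^2},\qquad z=h(1+\epsilon)-2t+\lambda t^2.$$
Since $g(y)=(1-\lambda t)Ax+\sqrt h\,A\xi_\perp$ and $A\xi_\perp\perp x$, we find
$$U(y)-U(x)=\tfrac12G_0^2z,\qquad\Gamma=1+\lambda z+h\beta,\qquad s'^2=G_0^2(t+z)^2/\Gamma.$$
Hence $\Lambda^*=\frac{G_0^2}{2h\Gamma}\big[(t+z)^2-\Gamma(t^2+hz)\big]$. Using the definition of $z$, this becomes
$$\Lambda^*=-\frac{G_0^2}{2\Gamma}\Big[\lambda z^2-\epsilon z+\beta\big((t-h)^2+\lambda ht^2+h^2\epsilon\big)\Big].\tag{15}$$

We have $|\mathbb E\epsilon|\le1/d$. By (H2) and $\lambda\le\bar\lambda$, we also have $a/L\le\mathbb E\beta\le L$. For positive semidefinite $Q$ of bounded norm and $0<r\le1$, the inequality of [7] gives $\mathbb P(|\xi^TQ\xi-\operatorname{tr}Q|>rd)\le2e^{-cr^2d}$. Fix a small constant $c_1$. Outside an event of probability $Ce^{-ch^2d}$, we then have $|\epsilon|\le c_1h$ and $a/(2L)\le\beta\le2L$.

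If $|t-h|\le h/4$ and $h_0$ is small, then $z\le-h/4$. Thus $z^2+(t-h)^2\ge h^2/16$ for every real $t$. For $c_1$ small enough, the bracket in (15) is therefore at least
$$\frac\lambda2z^2+\beta(t-h)^2-\frac{\epsilon^2}{2\lambda}-\beta h^2|\epsilon|\ \ge\ c(z^2+h^2)\ \ge\ ch^2(1+|z|).$$
Put $N=(1+|z|)/\Gamma$. Since $\Gamma\le C(1+|z|)$, we have $N\ge c$ and $\max(1,\Gamma^{-1/2})\le CN$. As $h^2d\ge1$, the bound (14) is at most
$$CNe^{\gamma^2/2-ch^2dN}\le Ce^{\gamma^2/2-c_2h^2d}$$
for some constant $c_2>0$. Moreover $\mathbb P(\gamma^2>c_2h^2d)\le2e^{-c_2h^2d/2}$. The acceptance probability from $x$ is thus at most $Ce^{-ch^2d}$.

This probability is continuous in $x$ by dominated convergence. The same bound, with $C$ doubled, holds on a small ball around $x$. Testing the gap on the indicator of this ball proves (i).

#### 6.3.2 Lower bound on the gap

Here $h=d^{-1/2}$. For every $x$, $k_x$ is the density of $\mathcal N(h^2,h^2)$, which is at least $c/h$ on $[-2h,2h]$. For any $x$, any $|u|\le h$ and $Y\sim p_u(x,\cdot)$, expanding in $v=-(h/2+u)g+\sqrt h\,\xi$ gives
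$$\mathbb E\big||g'|^2-|g|^2\big|+\mathbb E\big|v^TAv/h-\operatorname{tr}A\big|\le C\big(h|g|^2+\sqrt h\,|g|+\sqrt d\big)\le Ch(|g|^2+d).$$
The first bracket of (11) vanishes for a Gaussian target. With $S=|g|^2-\operatorname{tr}A$, Markov's inequality shows that, with probability at least $7/8$,
$$\Lambda_u\ge uS-C(1+h^2|S|).\tag{16}$$

Let $|x-\tilde x|\le\sqrt h/4$. Take $I=[h/2,h]$ if $S(x)\ge0$, and the opposite interval otherwise. At a point where $uS\ge0$ on $I$, the right side of (16) is at least $-C$ for large $d$. If $uS(\tilde x)<0$, then $S$ vanishes somewhere on the segment $[x,\tilde x]$. Hence $|S(\tilde x)|\le C\sqrt d$, and the same conclusion holds.

Lemma 3 gives an overlap $\omega\ge c$. Lemma 2 with $\mathcal T=\mathbb R^d$ then gives, for bounded $f$,
$$\mathrm{Var}_\pi f\le\frac Ch\big(\mathrm{Var}_\pi f-\mathrm{Var}_\pi\Pi f\big)\le\frac{2C}h\,\mathcal E(f).$$
Part (ii) follows by density. ∎

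### 6.4 Proof of Corollary 2

Here $X$ is not centered. Let $Q=\mathbb EXX^T\succeq L^{-1}\mathrm{Id}$ and $s^2=\operatorname{tr}Q\ge d/L$. Note that (H2) forces $d\ge2$. We have
$$\mathcal V:=\sum_{i,j}\mathrm{Var}_\pi(x_ix_j)\ge(\operatorname{tr}Q)^2-\operatorname{tr}Q^2\ge(d-1)s^2/L.$$
Next, $\|X_1X_1^T-X_0X_0^T\|_F\le(|X_0|+|X_1|)\,|X_1-X_0|$. Also $|X|\le2s+(|X|-\mathbb E|X|)^2/s$, and by (3) the last term has $L^4$ norm at most $C/\sqrt d$. Since $\mathbb E|X_1-X_0|^4\le Cd^2$, Theorem 1 gives
$$\mathcal D:=\sum_{i,j}\mathcal E(x_ix_j)\le C(s^2J+1)\le Cs^2d/T.$$
For a reversible chain, $\sigma^2(f)$ is the integral of $2/(1-\lambda)-1$ against the spectral measure of $f-\pi(f)$ [6]. The sum of these measures over $i,j$ has mass $\mathcal V$ and integrates $1-\lambda$ to $\mathcal D$. Jensen's inequality yields
$$\sum_{i,j}\sigma^2(x_ix_j)\ge\mathcal V\,(2\mathcal V/\mathcal D-1)\ge(cT-1)\,\mathcal V.\qquad∎$$
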